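# Financial Connectedness: Short Proofs for Response Attribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhu, Shao, Li, Liu and Hu (2026) characterize the two rules by which a connectedness network credits shock responses: summing magnitudes and summing squares. We prove their theorem from one inequality. It compares the score per unit at two arbitrary response sizes, so symmetry turns it into an equality. The proof needs no monotonicity, boundedness, continuity or preliminary values at rational sizes. We also shorten the proofs of their two principal statistical conclusions. Nondegeneracy of covariance shares follows from evaluating them at two scatter inputs. Consistency of the complete rank-amplitude estimator follows from bounded convergence along a fixed sequence of samples. All three results retain their original strength.

*Keywords:* connectedness; response attribution; Cauchy's equation; heavy tails; weak continuity

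## 1 Introduction

A connectedness network divides each market's response among the sources that produced it (Diebold and Yilmaz 2014). The division requires a score for response paths. Zhu et al. (2026) show that one accounting principle forces the score to be cumulative deviation, while another forces it to be response energy. How much analysis does this conclusion require?

Consider a risk office that assigns a nonnegative charge to each day's departure from baseline. Its total charge is unchanged when a departure is divided between two days. Suppose departures of size $b$ cost less per unit than departures of size $a$. A long run of the cheaper departures can be regrouped into the dearer ones, with a leftover smaller than $a$. For a sufficiently long run, regrouping raises the total charge, which the rule forbids. No size is therefore cheaper per unit than any other.

This comparison proves the substantive half of Theorem 1 of Zhu et al. That is the only theorem in their main text, and we treat it as their main result. Their longest proof concerns consistent estimation, and their population analysis rests on a nondegeneracy result. We prove both of these as well.

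The accounting theorem belongs to the theory of Cauchy's (1821) equation, whose nonnegative solutions were identified by Darboux (1880). The comparison of large multiples goes back to Eudoxus (Euclid, Book V). Our inequality is the division-with-remainder step familiar from Fekete's (1923) lemma. The closest argument we know is that of Bingham and Ostaszewski (2017, Theorem 2), who deduce linearity from the Hille–Phillips limit theorem for subadditive functions. Here a nonnegative remainder is discarded, and symmetry replaces the limit theorem. The saving is modest because the earlier proofs are already short, and we claim no priority for the classical ingredients.

For estimation, we use the weak-continuity approach of Hampel (1971). Fasano et al. (2012) develop it for regression with bounded losses, a class that excludes Huber's loss. Self-weighting is due to Ling (2005), and stationary approximation follows Dahlhaus (1997). Akashi et al. (2022) combine the two under heavy tails. The convexity step is standard (Hjort and Pollard 2011). From Zhu et al. we retain the frozen empirical law, the rescaling of a divergent pilot and the shrinkage bound. We prove each where it is used and invoke none of their lemmas.

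Section 2 treats the covariance boundary, Section 3 the accounting theorem and Section 4 estimation. The Electronic Companion contains the proofs. Section EC.2, which proves the main theorem, can be read independently of the other proofs.

## 2 Population limits of covariance shares

Fix $K$ variables, a finite horizon $H\ge1$ and propagation matrices $\Phi_0=I,\Phi_1,\ldots,\Phi_{H-1}$. For a symmetric matrix $S$ with positive diagonal, the generalized responses (Pesaran and Shin 1998) and their shares are

$$
x_{ijh}(S)=\frac{e_i'\Phi_hSe_j}{\sqrt{s_{jj}}},\qquad
C_{ij}(S,r)=\frac{\sum_{h<H}|x_{ijh}(S)|^r}{\sum_{k=1}^K\sum_{h<H}|x_{ikh}(S)|^r},\quad r>0. \tag{1}
$$

The denominator is positive because $x_{ii0}=\sqrt{s_{ii}}$. Thus $C$ is continuous in propagation and scatter. It is also unchanged by positive rescaling of $S$.

**Proposition 1 (Limits of covariance shares; Zhu et al., Proposition 1).** *Let $K\ge2$. Suppose the sample covariances have positive diagonal and $c_T\widehat\Sigma_T\Rightarrow S_\nu$, where $c_T>0$ and $S_\nu$ is almost surely positive semidefinite with positive diagonal. Then $C(\widehat\Sigma_T,2)\Rightarrow C(S_\nu,2)$. The sample allocation converges in probability to a fixed $C_0$ exactly when $C(S_\nu,2)=C_0$ almost surely.*

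*If the support of $S_\nu$ contains a nonempty open set of positive-definite matrices, every $C_{ij}(S_\nu,2)$ is nondegenerate, and no sample share has a constant limit in probability.*

The original statement takes $S_\nu$ to be a stable random matrix, which is not needed. Its proof separates four cases according to the position of the share and the vanishing of responses. Section EC.1 replaces the cases by two evaluations that work for every propagation system.

## 3 Response accounting: a common score per unit

### 3.1 The characterization

A path is a finite sequence of real responses, and $(x,y)$ denotes path $x$ followed by path $y$. A number also denotes a one-period path.

**Theorem 1 (Response accounting; Zhu et al., Theorem 1).** *Let $V\ge0$ be a function on paths that ignores the sign of each entry and satisfies*

$$V(0)=0,\qquad V(1)=1,\qquad V(x,y)=V(x)+V(y).$$

*Cumulative deviation. The identity $V(a+b)=V(a,b)$ holds for all $a,b\ge0$ if and only if $V(x)=\sum_h|x_h|$ for every path.*

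*Response energy. The identity $V(tx)=t^2V(x)$ holds for all paths and all $t\ge0$ if and only if $V(x)=\sum_hx_h^2$ for every path.*

*Dividing each source's score by the recipient's total yields $C(S,1)$ in the first case and $C(S,2)$ in the second.*

The proof in Section EC.2 rests on

$$
nV(b)\ \ge\ \lfloor nb/a\rfloor\,V(a),\qquad a,b>0,\quad n=1,2,\ldots. \tag{2}
$$

### 3.2 Comparison with earlier proofs

Every proof must determine the nonnegative additive function $g(a)=V(a)$ on $[0,\infty)$. Table 1 lists what the shortest arguments known to us establish along the way. All of them, including ours, use $g(na)=ng(a)$.

**Table 1.** Intermediate facts in proofs of the cumulative-deviation rule.

| Argument | Further facts required |
|---|---|
| Zhu et al. (the textbook proof) | Monotonicity; values at rationals; approximation from both sides |
| Periodic defect (folklore) | $g(a)-a$ is additive, periodic and bounded on a period; bounded additive functions vanish |
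| Bingham and Ostaszewski, Theorem 1 | Local boundedness; continuity; values at rationals |
| Bingham and Ostaszewski, Theorem 2 | Local boundedness; convergence of $g(t)/t$ at infinity |
| This paper | Inequality (2) |

The first three arguments compare an arbitrary size with the distinguished size one and need control in both directions. Inequality (2) leaves both sizes free, so it supplies its own reverse.

## 4 Estimation and recovery of the network

### 4.1 Model and target

Fix $K,p,H$ and $u\in(0,1)$. With $x_s=(Y_{s-1}',\ldots,Y_{s-p}')'$ and $A=(A_1,\ldots,A_p)$, let

$$Y_s=a(s/T)+A(s/T)x_s+L(s/T)\xi_s .$$

Propagation follows $\Phi_h=\sum_\ell A_\ell(u)\Phi_{h-\ell}$, with $\Phi_h=0$ for $h<0$. Let $\psi(y)=\max\{-c,\min(y,c)\}$, with $c=1.345$, and let $\rho(y)=\int_0^y\psi$ be Huber's loss. The conditions below follow from those in Section EC.3.5 of Zhu et al.

**(A1)** The sequence $\xi_s$ is stationary, ergodic and adapted to a filtration $\mathcal G_s$. Given $\mathcal G_{s-1}$, it has an everywhere positive density. For some $0<\delta\le1$, $E\|\xi_s\|^\delta<\infty$.

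**(A2)** The functions $a,A,L$ are bounded and Lipschitz on $\mathbb R$, and $L$ is nonsingular. The companion matrices satisfy $\sup_v\|F(v)\|\le\varrho<1$ in one matrix norm. The process is the causal solution, up to an initialization effect that vanishes in probability on the estimation window.

**(A3)** Put $\varepsilon_s=L(u)\xi_s$. For each coordinate $j$ and each $\sigma>0$, some constant $\kappa_{j\sigma}$ satisfies
$$E[\psi((\varepsilon_{js}-\kappa_{j\sigma})/\sigma)\mid\mathcal G_{s-1}]=0 .$$

Write $\operatorname{MAD}(Z)=1.4826\operatorname{Med}|Z-\operatorname{Med}Z|$. Let $D$ be the diagonal matrix of the MADs of $\varepsilon_s$, and let $\tau$ be its Kendall matrix. Let $\Pi$ be the Frobenius projection onto the closed convex set of correlation matrices. The target scatter is

$$\Omega^\dagger=DR^\dagger D,\qquad R^\dagger=\Pi\{\sin(\pi\tau/2)\},$$

where the sine acts entrywise.

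### 4.2 Construction and guarantee

The window consists of the $m$ positions ending at $t=\lfloor Tu\rfloor$, with $m\to\infty$ and $m/T\to0$. Put $z_s=(s-t)/m$. Of the rows $(Y_s,x_s,z_s)$, $n$ are usable, where $n/m\to_p1$. Let $E_T$ denote their average.

Regression uses calibrated observations $\Lambda_T^{-1}(Y_s-\mu_T)$, where $\Lambda_T$ is positive diagonal and

$$\|\mu_T\|+\|\Lambda_T\|+\|\Lambda_T^{-1}\|=O_p(1). \tag{3}$$

In these coordinates, set $X=(1,x')'$, $d=(X',zX')'$ and $w=(1+\|x\|)^{-1}$.

**Pilot.** For equation $j$, the coefficient $\widetilde\beta$ and scale $\widetilde\sigma>0$ satisfy

$$
E_T[wX\psi(Z/\widetilde\sigma)]=o_p(1),\qquad
\widetilde\sigma=\operatorname{MAD}(Z)+o_p(1),\qquad Z=Y_j-X'\widetilde\beta, \tag{4}
$$

where the MAD is taken over the usable rows.

**Dynamics.** Split $b$ into levels $b^{(0)}$ and time slopes $b^{(1)}$. The estimate $\widehat b$ minimizes, to within $o_p(1)$,

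$$
Q_T(b)=\frac{\widetilde\sigma^2E_T[w\,\rho((Y_j-d'b)/\widetilde\sigma)]}{E_Tw}+\frac\lambda2\|b^{(1)}\|^2,\qquad 0\le\lambda=o_p(1).
$$

Each lag coefficient in $\widehat b^{(0)}$ may then be moved by at most $c_n\widetilde\sigma$, where $c_n\to0$. Returning to observed units gives $\widetilde A$.

**Scatter.** From the residuals $Y_s-\widetilde Ax_s$, delete any fraction of at most $q_n\to0$. The remaining $N$ rows give the MAD matrix $\widehat D$, the pairwise-sign Kendall matrix $\widehat\tau$ with unit diagonal, and $U=\Pi\{\sin(\pi\widehat\tau/2)\}$. For any symmetric target $M$ and any $0\le\Gamma_N=o_p(1)$, set

$$
\alpha=\left(1-\frac{\Gamma_N}{\|U-M\|_F^2}\right)_+,\qquad
\widetilde\Omega=\widehat D\,\Pi\{\alpha U+(1-\alpha)M\}\,\widehat D,
$$

with $\alpha=0$ when $U=M$. The projections may carry $o_p(1)$ errors.

This class contains the complete estimator of Zhu et al., including its data-driven tuning. Their penalty is $O(n^{-1/2})$, their $c_n$ is $(\log n/n)^{1/4}$, and their $q_n$ is at most $2(\log n/n)^{1/2}$. Their shrinkage scale is at most $4\pi^2K^2(N-1)/(N-2)^2$, because the Kendall kernel is bounded by one.

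**Theorem 2 (Consistency; Zhu et al., Proposition EC.5).** *Under (A1)–(A3), $\widetilde A\to_pA(u)$ and $\widetilde\Omega\to_p\Omega^\dagger$. For $r=1,2$, the allocation computed from $(\widetilde A,\widetilde\Omega)$ converges in probability to the allocation computed from $(A(u),\Omega^\dagger)$.*

Section EC.3 fixes a sequence of samples before analyzing the estimator, so the fitted coefficients, scales and calibrations become ordinary numerical sequences. This removes the uniform laws over those parameters and the counting of perturbed residuals and near ties. Pilot consistency is also unnecessary, since every positive limiting scale identifies the same lag coefficients.

## 5 Conclusion

A nonnegative score that is indifferent to splitting must charge every response size at the same rate. One regrouping inequality establishes this, and normalization fixes the rate at one. The accompanying statistical results follow from two test scatters and from the weak limit of a single empirical distribution.

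---

# Electronic Companion

Section EC.1 proves the population result, Section EC.2 the accounting theorem and Section EC.3 consistency.

## EC.1 Two test scatters

**Proof of Proposition 1.**

*Limits.* Scale invariance and continuous mapping give

$$C(\widehat\Sigma_T,2)=C(c_T\widehat\Sigma_T,2)\Rightarrow C(S_\nu,2).$$

Weak limits are unique, and weak convergence to a constant is equivalent to convergence in probability. The criterion follows, both for the matrix and for each entry.

*Nondegeneracy.* Suppose $C_{ij}(S_\nu,2)$ equals a constant almost surely. By continuity, $C_{ij}(\cdot,2)$ is constant on the open set contained in the support. It is a rational function of the entries of $S$, so it is constant on all symmetric matrices with positive diagonal.

At the all-ones matrix, every source generates the same responses, and the share is $1/K$. Now take $S$ diagonal, with $s_{ii}=1$ and the other diagonal entries tending to zero. External responses vanish while the own impact remains one, so the share tends to $\mathbf 1\{i=j\}$. This differs from $1/K$ because $K\ge2$. ∎

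## EC.2 One regrouping inequality

**Proof of Theorem 1.** Concatenation and sign invariance give $V(x)=\sum_hV(|x_h|)$, so it suffices to determine $V$ at positive numbers.

*Cumulative deviation.* Assume the splitting identity. Given $a,b>0$ and a positive integer $n$, put $k=\lfloor nb/a\rfloor$. Merge $n$ departures of size $b$, then split off $k$ departures of size $a$:

$$nV(b)=V(nb)=kV(a)+V(nb-ka)\ \ge\ kV(a).$$

Dividing by $nb$ and letting $n\to\infty$ gives $V(b)/b\ge V(a)/a$. Since $a$ and $b$ are arbitrary, this ratio is constant. Its value is $V(1)=1$, so $V(a)=a$.

*Response energy.* Quadratic scaling gives $V(a)=a^2V(1)=a^2$.

Conversely, $\sum_h|x_h|$ satisfies the splitting identity and $\sum_hx_h^2$ scales quadratically. Normalizing either score across sources is formula (1). ∎

**Remark EC.1.** The splitting identity can be weakened to $V(a+b)\ge V(a,b)$, with equality required only when $a=b$. Take $n$ to be a power of two. The first equality in the display then remains valid, and the second becomes "$\ge$".

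## EC.3 Consistency along a fixed sequence of samples

Besides the ergodic and continuous mapping theorems, we use two standard facts.

- **Skorokhod representation** (Billingsley 1999, Theorem 6.7). A weakly convergent sequence of laws on a Euclidean space can be realized by random vectors that converge almost surely.
- **Continuity of the MAD.** If $Z_T\Rightarrow Z$ and the law of $Z$ is equivalent to Lebesgue measure, then $\operatorname{MAD}(Z_T)\to\operatorname{MAD}(Z)>0$. Indeed, the distribution functions of $Z$ and $|Z-\operatorname{Med}Z|$ are continuous and strictly increasing on their supports, so both medians converge.

**Proof of Theorem 2.**

*Empirical law.* Let $Y_s^\circ$ be the stationary ergodic causal solution with coefficients frozen at $u$. Let $P$ be the law of $(Y_s^\circ,x_s^\circ,z)$, where $z$ is independent and uniform on $[-1,0]$. We first show that the empirical law $P_T$ of the usable, uncalibrated rows approaches $P$.

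Let $W_s$ and $W_s^\circ$ be the companion states of the two causal solutions. Use a vector norm compatible with the matrix norm in (A2). The causal series and subadditivity of $\|\cdot\|^\delta$ bound the $\delta$th moments of both states uniformly. Put $\Delta_s=E\|W_s-W_s^\circ\|^\delta$. On the window, $|s/T-u|\le m/T$, so subtracting the two recursions gives

$$\Delta_s\le\varrho^\delta\Delta_{s-1}+O\{(m/T)^\delta\}.$$

Summing over the window yields

$$(1-\varrho^\delta)\,\frac1m\sum_s\Delta_s\le\frac{\Delta_{t-m}}m+O\{(m/T)^\delta\}\longrightarrow0. \tag{EC.1}$$

For the frozen rows, a restriction $z_s\le\zeta$ selects a consecutive block. Stationarity and the ergodic theorem therefore give pointwise convergence in probability of their empirical distribution function to that of $P$. Hence their bounded-Lipschitz distance from $P$ is $o_p(1)$. Using the actual rows changes this distance by $o_p(1)$, by (EC.1). The same is true of the initialization effect and the $m-n$ omitted rows. Thus $d_{BL}(P_T,P)\to_p0$.

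By (A1) and nonsingularity of $L(u)$, each frozen observation has a positive density given its past. Consequently $P$ is equivalent to Lebesgue measure on $\mathbb R^{K(p+1)}\times[-1,0]$.

*Fixing the samples.* Let $\theta_T$ be the sum of $d_{BL}(P_T,P)$, $1/n$ and the norms of the finitely many $o_p(1)$ terms in Section 4.2. Then $\theta_T\to_p0$.

Suppose, for some $\gamma>0$, that the error

$$\|\widetilde A-A(u)\|+\|\widetilde\Omega-\Omega^\dagger\|$$

exceeds $\gamma$ with probability above $\gamma$ for infinitely many $T$. By (3), the calibration exceeds some fixed bound with probability below $\gamma/2$ for all large $T$. We can therefore choose one outcome for each of infinitely many $T$ so that the error exceeds $\gamma$, the quantity in (3) stays bounded, and $\theta_T\to0$.

Fix these outcomes. We obtain a contradiction by showing that the error tends to zero along a subsequence, and we pass to subsequences freely. In particular, assume $(\mu_T,\Lambda_T)\to(\mu,\Lambda)$, with $\Lambda$ nonsingular.

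By Skorokhod representation, a row drawn from $P_T$ converges almost surely to a row $(Y,x,z)$ drawn from $P$. Row averages are now expectations. The calibrated rows converge as well. Their limit has lag matrices $\Lambda^{-1}A_\ell(u)\Lambda$ and innovation $\Lambda^{-1}\varepsilon$, and it inherits (A3) and equivalence to Lebesgue measure.

For the next two steps, use calibrated coordinates and fix one equation, whose limit is $Y_j=X'\beta+\varepsilon_j$. Note that $w\|X\|\le1$ and $w\|d\|\le\sqrt2$.

*Pilot scale.* Suppose $\|\widetilde\beta\|\to\infty$ and $\widetilde\beta/\|\widetilde\beta\|\to v$. The pilot residual divided by $\|\widetilde\beta\|$ then converges almost surely to $-X'v$, which is almost surely nonzero. These rescaled residuals are tight, so their MADs are bounded. By (4), we may assume $\widetilde\sigma/\|\widetilde\beta\|\to\sigma_0\in[0,\infty)$. Multiply the score in (4) by $v'$. Bounded convergence gives

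$$E[w\,X'v\,\psi(X'v/\sigma_0)]=0,$$

where $\psi(y/0)$ means $c\operatorname{sign}y$. The integrand is almost surely positive, which is a contradiction.

Thus we may assume $\widetilde\beta\to\bar\beta$. The limiting residual $Y_j-X'\bar\beta$ has a law equivalent to Lebesgue measure. Continuity of the MAD gives $\widetilde\sigma\to\sigma\in(0,\infty)$.

*Dynamics.* Let $b_0$ have zero time slopes and levels $\beta$, except that $\kappa_{j\sigma}$ is added to the intercept. Put $\eta=(\varepsilon_j-\kappa_{j\sigma})/\sigma$. The frozen lags are $\mathcal G_{s-1}$-measurable and $z$ is independent, so (A3) gives $E[\psi(\eta)\mid x,z]=0$.

Set $J_T(v)=Q_T(b_0+v)-Q_T(b_0)$. Since $\rho$ is Lipschitz and $wd$ is bounded, bounded convergence gives $J_T(v)\to J(v)$, where

$$
J(v)=\frac{\sigma^2}{Ew}\,E\Big[w\Big\{\rho\Big(\eta-\frac{d'v}\sigma\Big)-\rho(\eta)+\psi(\eta)\frac{d'v}\sigma\Big\}\Big].
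$$

The last term has been inserted because its weighted mean is zero. The expression in braces is the gap between $\rho$ and its tangent at $\eta$. It is nonnegative, and it is positive when $|\eta|<c$ and $d'v\ne0$. For $v\ne0$, this event has positive probability, since $d'v$ is a nonzero polynomial in $(x,z)$. Hence $J(v)>0$ for every $v\ne0$.

The $J_T$ are uniformly Lipschitz on bounded sets, so they converge uniformly on each sphere centered at zero. On any such sphere they eventually exceed a positive constant. Convexity and $J_T(0)=0$ extend that lower bound to the exterior of the sphere. Since $J_T(\widehat b-b_0)\le o(1)$, we obtain $\widehat b\to b_0$.

The subsequent coefficient adjustment is at most $c_n\widetilde\sigma\to0$. Applying these two steps to all $K$ equations and undoing the calibration gives $\widetilde A\to A(u)$.

*Scatter.* In observed units, the residual of the random row now converges almost surely to $a(u)+\varepsilon$. Deleting rows changes its law by at most $q_n$ in total variation, so the retained residuals have the same weak limit. Translation affects neither MADs nor Kendall coefficients. Continuity of the MAD therefore gives $\widehat D\to D$.

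For $i\ne j$, the quantity $(1-1/N)\widehat\tau_{ij}$ is the expected sign product of the coordinate differences between two independent draws from the retained law. This kernel is bounded, and it is continuous almost everywhere under the limiting product law. Hence $\widehat\tau\to\tau$. Projection onto a closed convex set is continuous, so $U\to R^\dagger$.

Finally, with $\ell=\|U-M\|_F$,

$$\|\alpha U+(1-\alpha)M-U\|_F=\min\{\ell,\Gamma_N/\ell\}\le\sqrt{\Gamma_N}\longrightarrow0,$$

where the middle expression is zero if $\ell=0$. Thus $\widetilde\Omega\to D\,\Pi(R^\dagger)D=\Omega^\dagger$, contradicting the choice of outcomes.

*Allocation.* We have proved $(\widetilde A,\widetilde\Omega)\to_p(A(u),\Omega^\dagger)$. Each $\Phi_h$ is a polynomial in the lag coefficients, and $\Omega^\dagger$ has positive diagonal. Continuity of (1) completes the proof. ∎

## References

Akashi, F., K. Fokianos and J. Hirukawa (2022). Inference for non-stationary heavy tailed time series. arXiv:2212.11253.

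Billingsley, P. (1999). *Convergence of Probability Measures*, 2nd ed. Wiley.

Bingham, N. H. and A. J. Ostaszewski (2017). Variants on the Berz sublinearity theorem. arXiv:1712.05183.

Cauchy, A.-L. (1821). *Cours d'analyse de l'École royale polytechnique*. Paris.

Dahlhaus, R. (1997). Fitting time series models to nonstationary processes. *Annals of Statistics* 25, 1–37.

Darboux, G. (1880). Sur le théorème fondamental de la géométrie projective. *Mathematische Annalen* 17, 55–61.

Diebold, F. X. and K. Yilmaz (2014). On the network topology of variance decompositions: Measuring the connectedness of financial firms. *Journal of Econometrics* 182, 119–134.

Euclid. *Elements*, Book V, Definition 5.

Fasano, M. V., R. A. Maronna, M. Sued and V. J. Yohai (2012). Continuity and differentiability of regression M functionals. *Bernoulli* 18, 1284–1309.

Fekete, M. (1923). Über die Verteilung der Wurzeln bei gewissen algebraischen Gleichungen mit ganzzahligen Koeffizienten. *Mathematische Zeitschrift* 17, 228–249.

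Hampel, F. R. (1971). A general qualitative definition of robustness. *Annals of Mathematical Statistics* 42, 1887–1896.

Hjort, N. L. and D. Pollard (2011). Asymptotics for minimisers of convex processes. arXiv:1107.3806.

Ling, S. (2005). Self-weighted least absolute deviation estimation for infinite variance autoregressive models. *Journal of the Royal Statistical Society B* 67, 381–393.

Pesaran, M. H. and Y. Shin (1998). Generalized impulse response analysis in linear multivariate models. *Economics Letters* 58, 17–29.

Zhu, Y., J. Shao, D. Li, D. Liu and X. Hu (2026). Financial connectedness: Heavy tails and response attribution. arXiv:2611.11350.
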